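\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\avg}{\mathrm{avg}_\lambda}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\allowdisplaybreaks

\begin{document}

\title{Gaussian approximation in total variation and efficiency for conditional average treatment effects generalized from nested randomized trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The conditional average treatment effect (CATE) among trial-eligible individuals can be estimated by smoothing pseudo-outcomes built from data-adaptive nuisance fits. Wen, Dahabreh and Chiu showed that this estimator is asymptotically normal at a fixed point under a condition on the mean-square errors of the fits. In this work, we show that the same rate condition gives a Gaussian approximation in total variation, jointly over all disjoint smoothing windows of a grid, once one fold is kept out of training and a negligible amount of noise is added. Every procedure applied to these estimates then behaves as it would with known nuisance functions. Ordinary cross-fitting can fail to have this property, and no method has it under a weaker condition on the mean-square errors. We also show that the conditional variance of the conditional influence function determines a white noise experiment that bounds the local minimax risk for every bounded loss. For an $s$-smooth CATE with $d<s$ effect modifiers, and nuisance errors that are $o(n^{-d/(4s)})$, the data can reproduce this experiment if and only if the product of the errors is $o(n^{-1/2-d/(4s)})$.
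\end{abstract}

\section{Introduction}

A randomized trial is usually summarized by an average treatment effect, but treatment decisions often depend on how the effect changes with a few baseline characteristics. The conditional average treatment effect (CATE) describes this dependence. When participants differ from other eligible individuals, estimating the CATE in the target population requires adjustment for selective participation (Dahabreh et al., 2019; Robertson et al., 2023).

For a trial nested in a cohort of size $n$, Wen et al.\ (2026) follow the approach of Chernozhukov et al.\ (2024). They cross-fit an outcome regression $\gamma$ and an inverse probability weight $\alpha$, and smooth the resulting pseudo-outcomes over $d$ effect modifiers with bandwidth $h$. Their main result (Theorems 2 and 3 there) assumes
\begin{equation}\label{eq:rate}
\|\hat\gamma-\gamma\|+\|\hat\alpha-\alpha\|+\sqrt n\,\|\hat\gamma-\gamma\|\,\|\hat\alpha-\alpha\|=o_p(h^{d/2}).
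\end{equation}
It states that, at one fixed point, the local linear estimator is equivalent to its oracle version and is asymptotically normal. This does not cover analyses of the whole curve, such as locating its maximum, testing its shape or smoothing it adaptively. Nor does it say whether a better estimator exists. Both papers remark that conditional influence functions do not provide efficiency comparisons for continuous effect modifiers, and Chernozhukov et al.\ (2024) raise the comparison of estimators as an open question.

Several results go beyond a single smoother or a single point. Kennedy (2023) proves pointwise oracle equivalence for second stages that satisfy a stability condition, which he verifies for linear smoothers. Rodriguez et al.\ (2026) bound the excess risk in nested trials. Fan et al.\ (2022) obtain uniform confidence bands under sup-norm and kernel-weighted nuisance rates, which are not comparable with \eqref{eq:rate}. The closest work is Semenova and Chernozhukov (2021). Their small bias condition is the series analogue of \eqref{eq:rate}, and they couple a series estimator with a Gaussian process in the sup norm. With $m$ local basis functions, their coupling requires $m^5=o(n)$. These results do not give approximation in total variation, which is what an arbitrary second stage requires, and they do not address necessity or efficiency.

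In this article, we keep condition \eqref{eq:rate} and strengthen the conclusion in four steps, under the regularity conditions of Section 4.1.
\begin{enumerate}
\item The estimator of Wen et al.\ is oracle equivalent uniformly over locations and bandwidths, with no logarithmic loss, and at rate $n^{-1/2}$ in $L_2$ (Theorem \ref{thm:unif}).
\item After a small modification, the estimates from $m\asymp h^{-d}$ disjoint windows are jointly Gaussian in total variation whenever $m^2=o(n)$ (Theorem \ref{thm:tv}). This is our main result. It can fail with ordinary cross-fitting (Proposition \ref{prop:cf}).
\item Each of the three terms in \eqref{eq:rate} is necessary for this conclusion, whatever method is used (Theorem \ref{thm:nec}).
\item A white noise experiment determined by the conditional influence function is the efficiency benchmark for all bounded losses. We find the exact product rate at which the data can reproduce it (Theorem \ref{thm:wn}). For one effect modifier and two derivatives, this rate is $n^{-5/8}$.
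\end{enumerate}

Our approach draws on the theory of asymptotic equivalence for nonparametric regression (Brown and Low, 1996; Grama and Nussbaum, 1998; Carter, 2007; Rei\ss, 2008; Jirak et al., 2026). From that theory we take the reduction to finitely many sufficient coefficients, and the use of added noise to remove discreteness (Brown et al., 2004). The lower bounds use the structure-agnostic model of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024), with random sign perturbations as in Robins et al.\ (2009). The new steps are to let the sampling noise of a reserved fold absorb the first-stage error, and to show that a procedure that ignores a hidden bias in each window must also lose a weak signal spread over all windows.

\section{Notation and setup}

We observe $n$ independent copies of $O=(X,S,SA,SY)\sim P$. Here $X$ is a vector of baseline covariates, $S$ indicates trial participation, $A\in\{0,1\}$ is the assigned treatment and $Y$ is the outcome. The effect modifiers $V\in[0,1]^d$ form a subvector of $X$ with density $f$. Let $Z=(X,S,SA)$ and
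\[
p(X)=P(S=1\mid X),\qquad \pi_a(X)=P(A=a\mid X,S=1),
\]
\[
\gamma(a,X)=E(Y\mid A=a,X,S=1),\qquad \gamma(Z)=S\gamma(A,X).
\]

We write $\|\cdot\|$ for the $L_2(P)$ norm of a function of $Z$, $\|\cdot\|_2$ for the Lebesgue $L_2$ norm on $[0,1]^d$, and $|\cdot|$ for the Euclidean or Frobenius norm. The law of $T$ is $\cL(T)$, total variation distance is $\TV$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Statistics may use external randomization. The H\"older ball $\mathcal H^s(M)$ consists of functions whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $M$, with those of the highest order being H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $M$. Positive constants $c$ and $C$ do not depend on $n$ or $h$ and may change between occurrences.

\section{Identification and the conditional influence function}

Under consistency, together with conditional exchangeability and positivity for both treatment and participation, the target population CATE is identified as
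\[
\theta(v)=E\{\tau(X)\mid V=v\},\qquad \tau(X)=\gamma(1,X)-\gamma(0,X)
\]
(Wen et al., 2026, Section 3). Our results concern this observed data functional. Define
\[
\alpha(Z)=\frac{S(2A-1)}{p(X)\pi_A(X)},\qquad \varepsilon=\alpha(Z)\{Y-\gamma(Z)\},\qquad \xi=\tau(X)+\varepsilon .
\]
The conditional influence function is $\xi-\theta(V)$. With $\nu(X)=E(\varepsilon^2\mid X)$, its conditional variance is
\[
\sigma^2(v)=\Var\{\tau(X)\mid V=v\}+E\{\nu(X)\mid V=v\}.
\]
We will often use the Riesz identity: for every bounded $g$,
\begin{equation}\label{eq:riesz}
E\{\alpha(Z)g(A,X)\mid X\}=g(1,X)-g(0,X).
\end{equation}

\section{Debiased machine learning with a reserved fold}

Fix a constant $M\ge2$. A \emph{fit} is a pair $(\hat\gamma,\hat\alpha)$ of functions bounded by $M$, with $\hat\alpha=0$ when $S=0$. Let $K$ be the $d$-fold product of a symmetric probability density of bounded variation that vanishes outside $[-1,1]$. Let $\psi(u)$ list the monomials of degree at most $k$, starting with $1$. Let $\omega(v)\in[M^{-1},M]$ be a fixed weight function. We take $1/(2h)$ to be an integer and partition $[0,1]^d$ into $m=(2h)^{-d}$ cubes $\cC_j$ with side $2h$ and centers $v_j$. Put $N=nh^d$. The algorithm has three steps.
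\begin{enumerate}
\item Split the sample into a fixed number $L\ge3$ of equal folds $I_1,\dots,I_L$. For each $l$, obtain a fit $(\hat\gamma_l,\hat\alpha_l)$ from the observations outside $I_l\cup I_L$. For $i\in I_l$, let $\hat\xi_i$ be $\xi_i$ computed with this fit in place of $(\gamma,\alpha)$.
\item Let $\hat\beta_h(v)$ minimize
\[
\sum_{i=1}^n\omega(V_i)K\Big(\frac{V_i-v}h\Big)\Big\{\hat\xi_i-\psi\Big(\frac{V_i-v}h\Big)^{T}\beta\Big\}^2,
\]
and set it to zero if the minimizer is not unique. Its first entry is $\hat\theta_h(v)$.
\item Report $\hat\beta^*=(\hat\beta^*_1,\dots,\hat\beta^*_m)$, where $\hat\beta_j^*=\hat\beta_h(v_j)+N^{-1}(\log N)\zeta_j$ and the $\zeta_j$ are independent standard normal vectors.
\end{enumerate}
The oracle versions, computed from the true $\xi_i$, are denoted by $\tilde\theta_h$ and $\tilde\beta^*$.

Ordinary cross-fitting trains on all observations outside $I_l$. With that choice, $k=1$ and $\omega=1$, step 2 gives the estimator of Wen et al. In our version the last fold is never used for training, as with the last batch of an online one-step estimator (Luedtke and van der Laan, 2016). All $n$ observations still enter step 2. The noise in step 3 is smaller than the standard error by a factor of order $N^{-1/2}\log N$.

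\subsection{Asymptotic properties}

\begin{assumption}[Regularity conditions]\label{ass:reg}
~
\begin{enumerate}[label=\Roman*.]
\item $M^{-1}\le f\le M$, $\;p\pi_a\ge M^{-1}$ for $a=0,1$, and $E(SY^2\mid Z)\le M$.
\item $\sigma^2\ge M^{-1}$, $\;E\{\exp(|SY|/M)\mid Z\}\le M$, and $\theta\in\mathcal H^s(M)$, where $d/2<s\le k+1$.
\end{enumerate}
\end{assumption}

Compared with the conditions displayed by Wen et al., we impose these bounds over the whole support, and part II asks for an exponential moment. We do not require $f$ to be smooth or $\xi$ to have a density. Define
\[
\Delta_{n,l}=h^{-d/2}\big\{\|\hat\gamma_l-\gamma\|+\|\hat\alpha_l-\alpha\|+\sqrt n\,\|\hat\gamma_l-\gamma\|\,\|\hat\alpha_l-\alpha\|\big\},\qquad \Delta_n=\max_l\Delta_{n,l}.
\]
Condition \eqref{eq:rate} says exactly that $\Delta_n=o_p(1)$.

\begin{theorem}\label{thm:unif}
Suppose that Assumption \ref{ass:reg}.I holds, $h\to0$, $N/\log n\to\infty$ and $\Delta_n=o_p(1)$. Fix $0<c_1<c_2$ and let $D(v)=\sup_{c_1h\le g\le c_2h}|\hat\theta_g(v)-\tilde\theta_g(v)|$. With either form of cross-fitting,
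\[
\sqrt{nh^d}\,\sup_{v\in[0,1]^d}D(v)+\sqrt n\,\|D\|_2\overset{p}{\longrightarrow}0 .
\]
\end{theorem}

The proof is in Appendix A. Theorem \ref{thm:unif} applies to any data-dependent bandwidth of order $h$. It is a kernel counterpart of the first-stage bound of Semenova and Chernozhukov (2021).

To state the main result, let $\psi_j(v)=\psi\{(v-v_j)/h\}$ and $\kappa_j(v)=\omega(v)K\{(v-v_j)/h\}\psi_j(v)1_{\cC_j}(v)$. Set
\[
D_j=h^{-d}E(\kappa_j\psi_j^T),\qquad \Omega_j=h^{-d}E(\kappa_j\kappa_j^T\sigma^2),
\]
\[
\beta_j=h^{-d}D_j^{-1}E(\kappa_j\theta),\qquad \Sigma_j=D_j^{-1}\Omega_jD_j^{-1},
\]
where all functions are evaluated at $V$. The approximating law is
\[
Q_P=\bigotimes_{j=1}^m\cN(\beta_j,\Sigma_j/N).
\]

\begin{theorem}\label{thm:tv}
Under Assumption \ref{ass:reg}, for every $\delta>0$,
\[
\TV\{\cL(\hat\beta^*),Q_P\}\le P(\Delta_n>\delta)+C\big\{\delta+(nh^{2d})^{-1/2}+h^{s-d/2}\big\},
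\]
where $C$ depends only on $M,L,K,k,s$ and $d$. In particular, the distance tends to zero if \eqref{eq:rate} holds, $h\to0$ and $nh^{2d}\to\infty$.
\end{theorem}

The proof is in Appendix B. Let $\mu_j$ be the first entry of $\beta_j$ and $\varsigma_j^2$ the first diagonal entry of $\Sigma_j$. If $d=k=1$, $\omega=1$ and $f,\sigma^2,\theta''$ are continuous, the usual expansions give
\[
\mu_j=\theta(v_j)+\frac{h^2}2\theta''(v_j)\int u^2K(u)\,du+o(h^2),\qquad
\varsigma_j^2=\frac{\sigma^2(v_j)\int K^2}{f(v_j)}+o(1).
\]
Thus a single coordinate of $Q_P$ is the normal limit of Wen et al. Theorem \ref{thm:tv} covers all coordinates and all events at once, with the full sample size and the oracle variance. When $d=1$, it allows $h\asymp n^{-1/5}$ and every undersmoothed bandwidth with $nh^2\to\infty$.

\begin{corollary}\label{cor:any}
Suppose that Assumption \ref{ass:reg} and \eqref{eq:rate} hold, $h\to0$ and $nh^{2d}\to\infty$. For every sequence of measurable maps $\Phi_n$,
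\[
\TV\big[\cL\{\Phi_n(\hat\beta^*)\},\,\cL\{\Phi_n(\tilde\beta^*)\}\big]\to0 .
\]
If also $nh^{2s}\to0$, the joint law of the first entries of the $\hat\beta_j^*$ is within $o(1)$ in total variation of $\bigotimes_j\cN\{\theta(v_j),\varsigma_j^2/N\}$.
\end{corollary}

No linearity, continuity or stability is required of $\Phi_n$. By the second statement, a confidence set that is valid for Gaussian regression on the grid is asymptotically valid for the CATE itself, and not only for a smoothed version of it. The next result shows why a fold is reserved.

\begin{proposition}\label{prop:cf}
Let $P$ satisfy Assumption \ref{ass:reg} and let $N\to\infty$. If step 1 uses ordinary cross-fitting, there are fits for which $\Delta_n\le CN^{-1/8}$ surely, but $\TV\{\cL(\hat\beta^*),Q_P\}\to1$.
\end{proposition}

The fits in Proposition \ref{prop:cf} are artificial and depend on $P$. They show that error rates alone cannot justify Theorem \ref{thm:tv} for ordinary cross-fitting. Both results are proved in Appendix B.

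\section{Necessity of the rate condition}

We next ask whether another method could work under weaker error rates. Suppose that the analyst is given the nuisance functions $(\gamma_0,\alpha_0)$ of a fixed law $P_0$ as a fit, together with bounds $r_\gamma$ and $r_\alpha$ on their errors. These bounds may depend on $n$.

\begin{assumption}[Reference law]\label{ass:ref}
Under $P_0$:
\begin{enumerate}[label=\Roman*.]
\item $Y$ and $f_0$ are bounded, and $\theta_0$ lies in some ball $\mathcal H^s(M_0)$;
\item $f_0$, $p_0\pi_{0,a}$, $1-p_0$ and $\nu_0$ are bounded away from zero;
\item some coordinate $U$ of $X$ has an atomless conditional law given $V$.
\end{enumerate}
\end{assumption}

From now on, $M$ is large enough that $M\ge M_0+1$, $\sigma_0^2\le M$, and every law with $P_0$-density in $[1/2,2]$ satisfies Assumption \ref{ass:reg}, apart from the condition on $\theta$. Let $\cP_n$ be the set of laws $P$ that satisfy Assumption \ref{ass:reg} and
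\[
\|\gamma_0-\gamma_P\|\le r_\gamma,\qquad \|\alpha_0-\alpha_P\|\le r_\alpha .
\]

\begin{theorem}\label{thm:nec}
Suppose that Assumption \ref{ass:ref} holds, $h\to0$, $nh^{2d}\to\infty$ and $\liminf nh^{2s}>0$. There are statistics $T_n$ with $\sup_{P\in\cP_n}\TV\{\cL_P(T_n),Q_P\}\to0$ if and only if
\begin{equation}\label{eq:radii}
r_\gamma+r_\alpha+\sqrt n\,r_\gamma r_\alpha=o(h^{d/2}).
\end{equation}
If $\liminf nh^{2s+d}>0$, then \eqref{eq:radii} is necessary even for the existence of real statistics $T_n$ and indices $j=j_n$ such that $\sqrt N\{T_n-\mu_j(P)\}/\varsigma_j(P)$ converges in distribution to $\cN(0,1)$ uniformly over $\cP_n$.
\end{theorem}

The proof is in Appendix C. The laws used there share the covariate distribution and the randomization probabilities of $P_0$, so knowing these does not help. When $d=1$, $s=2$ and $h\asymp n^{-1/5}$, the oracle normal limit at one point and the total variation limit for the whole grid require exactly the same nuisance rates.

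\section{Efficiency for conditional average treatment effects}

Put $\mathcal I(v)=f_0(v)/\sigma_0^2(v)$. Let $W_\theta$ be the law of the white noise process
\[
d\mathbb Y(v)=\theta(v)\,dv+\{n\mathcal I(v)\}^{-1/2}\,d\mathbb B(v),\qquad v\in[0,1]^d,
\]
where $\mathbb B$ is a Brownian sheet. As in the theory for marginal parameters, efficiency is defined locally. Choose $r_\theta$ with $n^{-1/2}\le r_\theta=o(n^{-1/4})$, and set
\begin{align*}
\Theta_n&=\{\theta\in\mathcal H^s(M):\|\theta-\theta_0\|_\infty\le r_\theta\},\\
\cP_n^\circ&=\{P\in\cP_n:\ \theta_P\in\Theta_n,\ \|f_P-f_0\|_2+\|\sigma_P^2-\sigma_0^2\|_2\le r_\gamma+r_\alpha\}.
\end{align*}
The radius $r_\theta$ may be much larger than the sup-norm estimation rate $(\log n/n)^{s/(2s+d)}$.

\begin{theorem}\label{thm:wn}
Suppose that Assumption \ref{ass:ref} holds, $s>d$ and $r_\theta=o(r_\gamma)$.
\begin{enumerate}[label=(\alph*)]
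\item There are laws $P_\theta\in\cP_n^\circ$ with CATE $\theta$, and Markov kernels $\Lambda_n$ not depending on $\theta$, such that $\sup_{\theta\in\Theta_n}\TV(\Lambda_nW_\theta,P_\theta^n)\to0$.
\item Let $r_\gamma+r_\alpha=o(n^{-d/(4s)})$. There are statistics $T_n$ with $\sup_{P\in\cP_n^\circ}\TV\{\cL_P(T_n),W_{\theta_P}\}\to0$ if and only if
\begin{equation}\label{eq:wn}
r_\gamma r_\alpha=o\big(n^{-1/2-d/(4s)}\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:eff}
In the setting of Theorem \ref{thm:wn}, consider any sequence of decision problems whose losses take values in $[0,1]$ and depend on $P$ only through $\theta_P$. Let $\mathcal R_n$ be the minimax risk over $\cP_n^\circ$, and let $\mathcal R_n^W$ be the minimax risk in the experiment $\{W_\theta:\theta\in\Theta_n\}$. Then $\mathcal R_n\ge\mathcal R_n^W-o(1)$. If $r_\gamma+r_\alpha=o(n^{-d/(4s)})$ and \eqref{eq:wn} holds, then $\mathcal R_n=\mathcal R_n^W+o(1)$.
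\end{corollary}

The proofs are in Appendix D. Corollary \ref{cor:eff} answers the efficiency question of Chernozhukov et al.\ (2024) for this estimand. Kernel and series estimators do have different variances. Nevertheless, the best attainable risk depends on the nuisance components of $P_0$ only through $\sigma_0^2/f_0$, and so the conditional influence function determines the benchmark for all methods.

For $d=1$ and $s=2$, condition \eqref{eq:wn} requires a product rate of $o(n^{-5/8})$. The corresponding requirements are $o(n^{-3/5})$ for Theorem \ref{thm:tv} at $h\asymp n^{-1/5}$, and $o(n^{-1/2})$ for the average treatment effect.

\section{Discussion}

Condition \eqref{eq:rate} was introduced to obtain a normal limit for one smoother at one point. We have shown that it is the exact condition for replacing all the local estimates by a Gaussian regression experiment with the oracle variance. The only changes to the algorithm are a reserved fold and a vanishing amount of added noise.

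The results have limitations. They assume that participation probabilities stay bounded away from zero, and we have not studied finite-sample performance. Corollary \ref{cor:any} covers functions of $\hat\beta^*$, so a procedure that also uses individual residuals needs a separate argument. The necessity results concern methods that know only mean-square error bounds, and further nuisance structure can weaken the requirements. We have not determined whether Theorem \ref{thm:wn} extends to $d/2<s\le d$, or whether the separate bounds on $r_\gamma$ and $r_\alpha$ in its part (b) can be relaxed.

\appendix

\section{First-stage error and proof of Theorem \ref{thm:unif}}

\begin{lemma}\label{lem:first}
Suppose that Assumption \ref{ass:reg}.I holds. Fix a fold $I_l$, condition on its fit, and suppose that $\Delta_{n,l}\le\delta$. Let $b(v)=E(\hat\xi-\xi\mid V=v)$. Then $E(\hat\xi-\xi)^2\le Ch^d\delta^2$, and
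\[
E\sum_j\Big\{\sum_{i\in I_l:\,V_i\in\cC_j}|b(V_i)|\Big\}^2+E\sum_jF_{jl}^2\le CN\delta^2,
\]
where $F_{jl}$ is the supremum of $|\sum_{i\in I_l:\,V_i\in B}\omega(V_i)(\hat\xi_i-\xi_i)|$ over axis-parallel boxes $B\subset\cC_j$.
\end{lemma}

\begin{proof}
We have $\hat\xi-\xi=(\hat\alpha-\alpha)(Y-\gamma)-\hat\alpha(\hat\gamma-\gamma)+(\hat\tau-\tau)$. Boundedness and positivity give the first claim. By \eqref{eq:riesz}, $b(V)=-E\{(\hat\alpha-\alpha)(\hat\gamma-\gamma)\mid V\}$, so $E|b|\le\delta(h^d/n)^{1/2}$. The first sum therefore has expectation at most
\[
nEb^2+n^2\sum_j\{E(|b|1_{\cC_j})\}^2\le nE(\hat\xi-\xi)^2+n^2(E|b|)^2\le CN\delta^2 .
\]

It remains to bound the part of $F_{jl}$ that comes from the terms $\hat\xi_i-\xi_i-b(V_i)$. Given the $V_i$, these are independent and centered. For independent centered variables indexed by a finite $d$-dimensional grid, the maximum squared sum over lower orthants has expectation at most $4^d$ times the total variance (Wichura, 1969). A box sum is a signed combination of $2^d$ orthant sums. Applying this in each cube and summing over $j$ gives the bound $CnE(\hat\xi-\xi)^2\le CN\delta^2$.
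\end{proof}

Each entry of $(K\psi)\{(\cdot-v)/g\}$ is a product of univariate functions with uniformly bounded variation. Summation by parts in each coordinate gives, for all $v$ and $g$,
\begin{equation}\label{eq:abel}
\Big|\sum_{i\in I_l:\,V_i\in\cC_j}\omega(V_i)(K\psi)\Big(\frac{V_i-v}g\Big)(\hat\xi_i-\xi_i)\Big|\le CF_{jl}.
\end{equation}
To use Lemma \ref{lem:first} unconditionally, replace the $l$th fit by $(\gamma,\alpha)$ whenever $\Delta_{n,l}>\delta$. The new fit depends on the same training data, and the estimator changes with probability at most $P(\Delta_n>\delta)$.

\begin{proof}[Proof of Theorem \ref{thm:unif}]
The replacement above and Markov's inequality give $\sum_{j,l}F_{jl}^2=o_p(N)$.

Fix a small $\epsilon>0$ with $1/\epsilon$ an integer. By Chernoff's bound and $N/\log n\to\infty$, with probability tending to one every cube of the grid of mesh $\epsilon h$ contains at least $n(\epsilon h)^d/(2M)$ observations. The univariate kernel is bounded away from zero on some interval in $(0,1)$ and on its mirror image. Hence every window contains a cube in $[0,1]^d$ of side at least $ch$ on which the kernel is bounded away from zero. If $\epsilon$ is small enough, comparison with a Riemann sum on this cube shows that all Gram matrices in step 2, for all $v$ and $g\in[c_1h,c_2h]$, have eigenvalues at least $cN$.

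The windows centered in $\cC_j$ meet a bounded number of neighboring cubes. By \eqref{eq:abel}, on the event just described,
\[
\sum_j\sup_{v\in\cC_j}D(v)^2\le CN^{-2}\sum_{j,l}F_{jl}^2=o_p(N^{-1}).
\]
The left side bounds both $\sup_vD(v)^2$ and $(2h)^{-d}\|D\|_2^2$.
\end{proof}

\section{Gaussian approximation}

We use two standard inequalities. The second holds in fixed dimension when the covariance eigenvalues are bounded above and away from zero:
\begin{equation}\label{eq:hell}
\begin{gathered}
\TV\Big(\bigotimes_jP_j,\bigotimes_jP_j'\Big)^2\le\sum_jH^2(P_j,P'_j),\\
H^2\{\cN(\mu,\Sigma),\cN(\mu',\Sigma')\}\le C(|\mu-\mu'|^2+|\Sigma-\Sigma'|^2).
\end{gathered}
\end{equation}
Put $\rho=N^{-1/2}\log N$. The next lemma is proved by classical exponential tilting (see Petrov, 1975).

\begin{lemma}\label{lem:llt}
Let $\chi_1,\dots,\chi_q$ be independent centered vectors in $\mathbb R^r$. Suppose that $q\le BN$, $Ee^{|\chi_i|/B}\le B$ and $\Sigma=N^{-1}\sum_i\Var(\chi_i)\succeq I/B$. If $\zeta$ is an independent standard normal vector, then
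\[
H^2\Big\{\cL\Big(N^{-1/2}\sum_i\chi_i+\rho\zeta\Big),\cN(0,\Sigma)\Big\}\le C/N,
\]
where $C$ depends only on $B$ and $r$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large. Let $g$ be the density of the sum and $\Psi$ its moment generating function. Let $\phi$ be the $\cN(0,\Gamma)$ density, where $\Gamma=\Sigma+\rho^2I$. Taylor expansion of each factor shows that, for complex $z$ with $|z|\le c\sqrt N$,
\[
\Psi(z)=\exp\{z^T\Gamma z/2+R(z)\},\qquad |R(z)|\le C|z|^3/\sqrt N .
\]
Chernoff's bound gives a constant $C_1$ such that $g$ and $\phi$ both put mass at most $C/N$ on $\{|x|>C_1\log N\}$.

Fix $|x|\le C_1\log N$ and let $y=\Gamma^{-1}x$. Fourier inversion of the tilted density gives
\[
g(x)=(2\pi)^{-r}\int e^{-(y+it)^Tx}\,\Psi(y+it)\,dt .
\]
For $|t|\le c'\sqrt N$, the integrand equals
\[
\exp\{-x^T\Gamma^{-1}x/2-t^T\Gamma t/2+R(y+it)\},
\]
and $|R(y+it)|\le1+t^T\Gamma t/4$ if $c'$ is small. For $|t|>c'\sqrt N$, its modulus is at most
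\[
e^{-y^Tx}\Psi(y)e^{-\rho^2|t|^2/2}\le C\phi(x)e^{-\rho^2|t|^2/2}.
\]
The integral of $e^{-\rho^2|t|^2/2}$ over this range is at most $C\rho^{-r}e^{-c\log^2N}\le CN^{-1/2}$. Compare with the inversion formula for $\phi$, in which $R=0$, and use $|e^R-1|\le|R|e^{|R|}$. This yields
\[
|g(x)-\phi(x)|\le CN^{-1/2}(1+|x|^3)\phi(x).
\]
Integrating $(g-\phi)^2/\phi$ over $|x|\le C_1\log N$ and adding the two tails gives $H^2(g,\phi)\le C/N$. Finally, $H^2\{\cN(0,\Gamma),\cN(0,\Sigma)\}\le C\rho^4\le C/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
By the replacement in Appendix A, we may assume that $\Delta_n\le\delta$ surely. Put $\epsilon^2=\delta^2+m/N+h^{2s-d}$, and note that $m/N\asymp(nh^{2d})^{-1}$. We may assume that $\epsilon$ is small. The eigenvalues of $D_j$ and $\Omega_j$ lie in $[c,C]$. Weighted least squares reproduces polynomials of degree $k$, so Taylor's theorem gives
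\begin{equation}\label{eq:approx}
\sup_{\cC_j}|\theta-\psi_j^T\beta_j|\le Ch^s .
\end{equation}

\emph{Step 1: decomposition.} Let $\mathcal F$ be generated by the first $L-1$ folds, all the fits, and $V_1,\dots,V_n$. Because $I_L$ is never used for training, the $\hat\xi_i$ with $i\in I_L$ are independent given $\mathcal F$. They have bounded conditional exponential moments, means $\theta(V_i)+b(V_i)$ and variances $\hat\sigma^2(V_i)$, where $b$ and $\hat\sigma^2$ are determined by the $L$th fit. With $\hat D_j=N^{-1}\sum_i(\kappa_j\psi_j^T)(V_i)$, whenever this matrix is invertible,
\[
\sqrt N(\hat\beta_j^*-\beta_j)=\hat D_j^{-1}(G_j+R_j+G_j')+\rho\zeta_j ,
\]
where
\begin{align*}
G_j&=N^{-1/2}\sum_{i\notin I_L}\kappa_j(V_i)\{\xi_i-\theta(V_i)\},\\
G'_j&=N^{-1/2}\sum_{i\in I_L}\kappa_j(V_i)\{\hat\xi_i-\theta(V_i)-b(V_i)\},\\
R_j&=N^{-1/2}\Big[\sum_{i\notin I_L}\kappa_j(V_i)(\hat\xi_i-\xi_i)+\sum_{i\in I_L}(\kappa_jb)(V_i)+\sum_{i=1}^n\{\kappa_j(\theta-\psi_j^T\beta_j)\}(V_i)\Big].
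\end{align*}
The quantities $\hat D_j$, $G_j$ and $R_j$ are $\mathcal F$-measurable. The last sum in $R_j$ is centered by the definition of $\beta_j$. Lemma \ref{lem:first}, \eqref{eq:abel} and \eqref{eq:approx} therefore give
\begin{equation}\label{eq:R}
E\sum_j|R_j|^2\le C(\delta^2+mh^{2s})\le C\epsilon^2 .
\end{equation}

\emph{Step 2: covariances.} Given $\mathcal F$, the $G'_j$ are independent, with covariances
\[
\hat\Omega_j=N^{-1}\sum_{i\in I_L}(\kappa_j\kappa_j^T\hat\sigma^2)(V_i).
\]
Given the $L$th fit, we have $(\hat\sigma^2-\sigma^2)^2\le CE\{(\hat\xi-\xi)^2\mid V\}$. By Cauchy--Schwarz in each cube, the squared distances between the means of the $\hat\Omega_j$ and the matrices $\Omega_j/L$ sum to at most $Ch^{-d}E(\hat\xi-\xi)^2\le C\delta^2$. Each entry of $\hat\Omega_j$, given the fit, and each entry of $\hat D_j$ has variance at most $C/N$. Hence
\begin{equation}\label{eq:cov}
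E\sum_j\big(|\hat D_j-D_j|^2+|\hat\Omega_j-\Omega_j/L|^2\big)\le C\epsilon^2 .
\end{equation}
Let $n_j$ be the number of $V_i$ in $\cC_j$. Let $\mathcal G\in\mathcal F$ be the event that the sum in \eqref{eq:cov} is below a small constant and that $n_j\le2En_j$ for all $j$. By the Markov and Chebyshev inequalities, $P(\mathcal G^c)\le C\epsilon^2$. Since $E(|G_j|^2\mid V_1,\dots,V_n)\le Cn_j/N$, we also have
\begin{equation}\label{eq:G}
E\Big\{1_{\mathcal G}\sum_j|(\hat D_j^{-1}-D_j^{-1})G_j|^2\Big\}
\le C\sum_jE\big\{1_{\{n_j\le2En_j\}}|\hat D_j-D_j|^2|G_j|^2\big\}\le\frac{Cm}N .
\end{equation}

\emph{Step 3: the reserved fold.} On $\mathcal G$, apply Lemma \ref{lem:llt} to $\hat D_j^{-1}G_j'+\rho\zeta_j$ conditionally on $\mathcal F$. By \eqref{eq:hell}, the conditional law of $\{\sqrt N(\hat\beta_j^*-\beta_j)\}_j$ is within $C(m/N)^{1/2}$ in total variation of
\[
\bigotimes_j\cN\{\hat D_j^{-1}(G_j+R_j),\ \hat D_j^{-1}\hat\Omega_j\hat D_j^{-1}\}.
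\]
By \eqref{eq:hell} and \eqref{eq:R}--\eqref{eq:G}, the distance from this law to $\bigotimes_j\cN(D_j^{-1}G_j,\Sigma_j/L)$ has expectation at most $C\epsilon$ on $\mathcal G$. The unconditional law of the standardized estimator is thus within $C\epsilon$ of the law of $(D_j^{-1}G_j+\Gamma_j)_j$. Here the $\Gamma_j\sim\cN(0,\Sigma_j/L)$ are independent of each other and of the data.

\emph{Step 4: the other folds.} Write $\Gamma_j=\rho\zeta'_j+\Gamma'_j$ with independent terms, where $\zeta_j'$ is standard normal and $\Gamma'_j\sim\cN(0,\Sigma_j/L-\rho^2I)$. Given $V_1,\dots,V_n$, the $G_j$ are independent and centered. The squared distances of their covariances from $(1-1/L)\Omega_j$ have expected sum at most $Cm/N$. As in Steps 2 and 3, Lemma \ref{lem:llt} shows that the law of $(D_j^{-1}G_j+\rho\zeta'_j)_j$ is within $C\epsilon$ of $\bigotimes_j\cN\{0,(1-1/L)\Sigma_j\}$. Adding the $\Gamma_j'$ gives $\bigotimes_j\cN(0,\Sigma_j-\rho^2I)$. This is within $C\sqrt m\,\rho^2\le C\epsilon$ of $\bigotimes_j\cN(0,\Sigma_j)$.
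\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:any}]
Theorem \ref{thm:tv} also applies to the oracle, for which $\Delta_n=0$, and measurable maps do not increase total variation. The second statement follows from \eqref{eq:hell}, because \eqref{eq:approx} gives $N\sum_j\{\mu_j-\theta(v_j)\}^2\le Cnh^{2s}$.
\end{proof}

For later use, let $\ell_j(v)$ be the first entry of $D_j^{-1}\kappa_j(v)$. This function is bounded, vanishes outside $\cC_j$ and depends on $P$ only through $f$. Moreover,
\begin{equation}\label{eq:ell}
E\ell_j=h^d,\qquad \mu_j=h^{-d}E(\ell_j\theta),\qquad \varsigma_j^2=h^{-d}E(\ell_j^2\sigma^2).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:cf}]
Let $T_l=N^{-1/2}\sum_{i\in I_l}\ell_1(V_i)\{\xi_i-\psi_1(V_i)^T\beta_1\}$. Choose $x_l\in[0,N^{-1/8})$ so that $T_l+x_l\in N^{-1/8}\mathbb Z$. For fold $l-1$, with indices taken cyclically, use the fit
\[
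\hat\alpha=\alpha\{1-N^{-1/4}1_{\cC_1}(V)\},\qquad
\hat\gamma(a,X)=\gamma(a,X)+aLx_lN^{-1/4}1_{\cC_1}(V).
\]
It depends only on fold $l$, and $\Delta_n\le CN^{-1/8}$. By \eqref{eq:riesz}, its bias function is $b=Lx_lN^{-1/2}1_{\cC_1}$. Given fold $l$, the variable $N^{-1/2}\sum_{i\in I_{l-1}}\ell_1(V_i)(\hat\xi_i-\xi_i)$ thus has mean $x_l$ and variance $O(N^{-1/2})$. Since $\hat D_1=D_1+O_p(N^{-1/2})$, the first entry of $\sqrt N(\hat\beta^*_1-\beta_1)$ equals $\sum_l(T_l+x_l)+O_p(N^{-1/4})$. With probability tending to one, it lies within $N^{-3/16}$ of $N^{-1/8}\mathbb Z$. Under $Q_P$, this event has probability $O(N^{-1/16})$.
\end{proof}

\section{Proof of Theorem \ref{thm:nec}}

Below, bars refer to a law $\bar P$, $q=1-\bar p(X)$, and $\avg$ is the uniform average over a finite index set.

\begin{lemma}\label{lem:hide}
Under Assumption \ref{ass:ref}, there is $c_0>0$ with the following property. Let $\bar P$ have $P_0$-density in $[3/4,4/3]$, and let $\eta_\alpha,\eta_\gamma$ be measurable functions of $v$ with values in $[-c_0,c_0]$. There are finitely many laws $P_\lambda$, with $P_0$-densities in $[1/2,2]$ and with the same law of $X$ and the same $\pi_a$ as $\bar P$, such that:
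\begin{enumerate}[label=(\roman*)]
\item $\TV(\avg P_\lambda^n,\bar P^n)\le1/n$;
\item pointwise, $|\alpha_\lambda-\bar\alpha|\le C|\eta_\alpha|$, $\;|\gamma_\lambda-\bar\gamma|\le C|\eta_\gamma|$ and $|\sigma_\lambda^2-\bar\sigma^2|\le C(|\eta_\alpha|+|\eta_\gamma|)$;
\item $\theta_\lambda=\bar\theta-\eta_\alpha\eta_\gamma g$, where $g(V)=\bar E\{q\bar\nu/(1-\eta_\alpha^2q^2)\mid V\}\in[c,C]$;
\item $\avg\sigma_\lambda^2\ge\bar\sigma^2+c\eta_\alpha^2$ if $\eta_\gamma\equiv0$, and $\avg\sigma_\lambda^2\le\bar\sigma^2-c\eta_\gamma^2$ if $\eta_\alpha\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reweight the conditional law of $X$ given $V$ in proportion to $\bar\nu/(1-\eta_\alpha^2q^2)$. Let $F(\cdot\mid V)$ be the distribution function of $U$ under the reweighted law, and put $U^*=F(U\mid V)$. Then $U^*$ is uniform given $V$ under the reweighted law, and it has a bounded density under $\bar P$.

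Divide $[0,1]$ into $J$ equal intervals. For $\lambda\in\{-1,1\}^J$, let $\lambda(X)$ equal $\lambda_r$ when $U^*$ lies in the left half of the $r$th interval, and $-\lambda_r$ when it lies in the right half. By construction,
\begin{equation}\label{eq:bal}
\bar E\{\lambda(X)\bar\nu/(1-\eta_\alpha^2q^2)\mid V\}=0 .
\end{equation}
Define
\[
dP_\lambda=\big[1+\lambda(X)\{\eta_\alpha(S-\bar p)+\eta_\gamma\bar\varepsilon\}\big]\,d\bar P .
\]
For small $c_0$, this has the required density bounds. It preserves the law of $X$ and the $\pi_a$. If $U_1^*,\dots,U_n^*$ lie in distinct intervals, the average likelihood ratio equals one. The complementary event has the same probability, at most $Cn^2/J$, under all these laws. Taking $J$ large proves (i).

Write $\lambda$ for $\lambda(X)$. Direct calculation and \eqref{eq:riesz} give
\[
\alpha_\lambda=\frac{\bar\alpha}{1+\lambda\eta_\alpha q},\qquad
\gamma_\lambda-\bar\gamma=\frac{\lambda\eta_\gamma\bar\alpha\,\overline{\Var}(SY\mid Z)}{1+\lambda\eta_\alpha q},\qquad
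\tau_\lambda-\bar\tau=\frac{\eta_\gamma\bar\nu(\lambda-\eta_\alpha q)}{1-\eta_\alpha^2q^2}.
\]
Since $Y$ is bounded, these formulas prove (ii). Together with \eqref{eq:bal}, they prove (iii).

If $\eta_\gamma\equiv0$, then $\tau_\lambda=\bar\tau$ and $\nu_\lambda=\bar\nu/(1+\lambda\eta_\alpha q)$. The average of $\nu_\lambda$ is $\bar\nu/(1-\eta_\alpha^2q^2)$, which gives the first part of (iv).

If $\eta_\alpha\equiv0$, then $\theta_\lambda=\bar\theta$ and
\[
\bar\xi-\xi_\lambda=\lambda\eta_\gamma\{\bar E(\bar\varepsilon^2\mid Z)-\bar\nu\}.
\]
Under $P_\lambda$, this is a function of $Z$ with mean zero given $X$, so it is uncorrelated with $\xi_\lambda$ given $V$. Its square equals $\eta_\gamma^2\bar\nu^2$ when $S=0$. Therefore
\[
E_\lambda\{(\bar\xi-\bar\theta)^2\mid V\}\ge\sigma_\lambda^2+\eta_\gamma^2\bar E(q\bar\nu^2\mid V).
\]
The average of the left side is $\bar\sigma^2$, because $\avg P_\lambda=\bar P$. This gives the second part of (iv).
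\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Sufficiency is Theorem \ref{thm:tv} with the fixed fit $(\gamma_0,\alpha_0)$. For necessity, suppose that the statistics exist but \eqref{eq:radii} fails. After passing to a subsequence, one of two cases holds.

\medskip\noindent\emph{Case 1: $r_\alpha\ge ch^{d/2}$ or $r_\gamma\ge ch^{d/2}$.}
Apply Lemma \ref{lem:hide} to $\bar P=P_0$. Take the corresponding function $\eta_\alpha$ or $\eta_\gamma$ to be a small fixed multiple of $1_{\cC_j}$, and the other to be zero. Then $P_\lambda\in\cP_n$ and $\mu_j(P_\lambda)=\mu_j(P_0)$. By (i), either of the two properties in the theorem forces the Kolmogorov distance between $\cN\{0,\varsigma_j^2(P_0)\}$ and $\avg\cN\{0,\varsigma_j^2(P_\lambda)\}$ to vanish. Both laws have bounded fourth moments, so the difference of their second moments also vanishes. This contradicts (iv) and \eqref{eq:ell}, since $h^{-d}E\ell_j^2\ge c$.

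\medskip\noindent\emph{Case 2: $r_\gamma+r_\alpha=o(h^{d/2})$ and $r_\gamma r_\alpha\ge c(h^d/n)^{1/2}$.}
In this case $n^{-1/2}=o(r_\gamma)$. We first treat the total variation property.

\emph{Step 1: a weak signal in every cube.} Choose a smooth function $\varphi$ with values in $[0,1]$ and compact support in $(-1,1)^d$, and put $\varphi_j=\varphi\{(\cdot-v_j)/h\}$. By \eqref{eq:ell}, we have $h^{-d}E_0(\ell_j\varphi_j)\ge1/2$ for all $j$ if $\varphi=1$ outside a thin enough boundary layer. For $z\in[-2,2]^m$, define
\[
u_z=N^{-1/2}\sum_jz_j\varphi_j,\qquad dP_z=\Big\{1+\frac{u_z(V)\varepsilon_0}{E_0(\nu_0\mid V)}\Big\}\,dP_0 .
\]
This law leaves the distribution of $Z$ unchanged. By \eqref{eq:riesz}, its CATE is $\theta_0+u_z$. It changes $\gamma$ and $\sigma^2$ by at most $C|u_z|$.

Let $t=\epsilon m^{-1/2}$ for a small fixed $\epsilon>0$, and let $\mathcal Z=\{-t,t\}^m$. For $z\in\mathcal Z$, we have $\|u_z\|_\infty\le C\epsilon n^{-1/2}$, and the H\"older norm of $u_z$ is at most $C\epsilon n^{-1/2}h^{-s}\le1$. Hence $P_z\in\cP_n$ for large $n$.

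Let $T^{(j)}$ be the first entry of the $j$th block of $T_n$. Put
\[
B_j=\operatorname{sign}\{T^{(j)}-\mu_j(P_0)\},\qquad G_j(z)=E_{P_z}B_j .
\]
If $T_n$ had the law $Q_P$ exactly, where $P\in\cP_n$ has $f_P=f_0$ and CATE $\theta_0+u_z$ with $z\in\mathcal Z$, then
\begin{equation}\label{eq:ideal}
\text{the $B_j$ would be independent, with }\ ct^2\le z_jEB_j\le Ct^2 .
\end{equation}

\emph{Step 2: a spike in one cube must be ignored.} Fix $z\in\mathcal Z$, an index $j$ and $x\in[0,x_0]$, where $x_0\le1$. Let $e_j$ be the $j$th unit vector. Apply Lemma \ref{lem:hide} to $\bar P=P_{z+xe_j}$, with
\[
\eta_\alpha=\epsilon r_\alpha h^{-d/2},\qquad \eta_\gamma=\frac{xN^{-1/2}\varphi_j}{\eta_\alpha g}\qquad\text{on }\cC_j,
\]
and with both functions zero elsewhere. The function $g$ does not depend on $\eta_\gamma$, so this is well defined. By (iii), $\theta_\lambda=\theta_0+u_z$. The hypothesis of Case 2 gives $|\eta_\gamma|\le Cxr_\gamma h^{-d/2}/\epsilon$, so both functions tend to zero uniformly. By (ii),
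\begin{equation}\label{eq:member}
\|\alpha_\lambda-\alpha_0\|\le C\epsilon r_\alpha,\qquad
\|\gamma_\lambda-\gamma_0\|\le C(x_0r_\gamma/\epsilon+n^{-1/2}).
\end{equation}
Choosing first $\epsilon$ and then $x_0$ small, we obtain $P_\lambda\in\cP_n$. Let $\delta_n\to0$ be the supremum of the total variation errors of $T_n$. By (i) and \eqref{eq:ideal},
\[
|G_j(z+xe_j)|\le\delta'_n:=2\delta_n+2/n+Ct\qquad(0\le x\le x_0).
\]

\emph{Step 3: the weak signal is then lost.} The density of one observation is affine in $z_j$. Its score $\dot l$ is centered and has second moment at most $Ch^d/N=C/n$. Consequently, on $[-2,2]^m$,
\[
|\partial_j^2G_j|=\Big|E\Big(B_j\sum_{i\ne i'}\dot l_i\dot l_{i'}\Big)\Big|\le\{2n^2(C/n)^2\}^{1/2}\le C .
\]
Taylor's theorem with $x=(\delta_n')^{1/2}$ gives $|\partial_jG_j(z)|\le C(\delta'_n)^{1/2}$ on $\mathcal Z$. Changing the sign of $z_j$ therefore changes $G_j$ by $o(t)$, uniformly in $j$ and $z$.

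Now draw $z$ uniformly from $\mathcal Z$, and put $F=\sum_jz_jB_j$. In the actual experiment, $EF=o(mt^2)=o(1)$. In the ideal experiment, where $T_n\sim Q_{P_z}$ given $z$, \eqref{eq:ideal} gives $EF\ge c\epsilon^2$ and $EF^2\le C$.

\emph{Step 4: contradiction.} We show that $EF^2\le C$ in the actual experiment as well. The likelihood factorizes over the cubes. Given the data and $T_n$, the $z_j$ are thus independent with means $ty_j$, where
\[
y_j=\frac{L_j^+-L_j^-}{L_j^++L_j^-},\qquad L_j^\pm=\frac{dP_{\pm te_j}^n}{dP_0^n}.
\]
The factors for the other cubes integrate to one given $V_1,\dots,V_n$. Hence
\[
Ey_j^2=E_0\frac{(L_j^+-L_j^-)^2}{2(L_j^++L_j^-)}\le nH^2(P_{te_j},P_{-te_j})\le Ct^2 .
\]
It follows that
\[
EF^2\le mt^2+t^2E\Big(\sum_j|y_j|\Big)^2\le mt^2+Cm^2t^4\le C .
\]
The actual and ideal laws of $(z,T_n)$ are within $\delta_n$ in total variation. By Cauchy--Schwarz, their expectations of $F$ differ by at most $C\delta_n^{1/2}$. This contradicts Step 3.

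\emph{The one-point property in Case 2.} If $\liminf nh^{2s+d}>0$, then $P_{xe_j}\in\cP_n$ for a small fixed $x>0$. Under this law, the probability that $T_n\le\mu_j(P_0)$ has limit superior below $1/2$. The construction of Step 2 with $z=0$ gives laws $P_\lambda\in\cP_n$ with CATE $\theta_0$, under which this probability tends to $1/2$ uniformly. This contradicts (i).
\end{proof}

\section{Proof of Theorem \ref{thm:wn}}

For a given $h$, define
\[
J_j=h^{-d}\int_{\cC_j}\psi_j\psi_j^T\,\mathcal I\,dv,\qquad
\Xi_j=(n/h^d)^{1/2}\int_{\cC_j}\psi_j\,\mathcal I\,d\mathbb Y .
\]
If the drift equals $\psi_j^T\vartheta_j$ on each $\cC_j$, then $\Xi\sim\bigotimes_j\cN(\sqrt NJ_j\vartheta_j,J_j)$. The Cameron--Martin formula shows that $\Xi$ is sufficient for $\vartheta$. It also gives $\TV(W_\theta,W_{\theta'})\le C\sqrt n\,\|\theta-\theta'\|_2$.

\begin{proof}[Proof of part (a)]
\emph{Step 1: a least favorable family.} For a small function $t=t(V)$, consider the law
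\[
[1+t\{\tau_0(X)-\theta_0(V)\}](1+t\varepsilon_0)\,dP_0 .
\]
It preserves $f$ and $\alpha$, and it changes $\tau_0$ to $\tau_0+t\nu_0$. Its CATE is therefore
\[
\theta_0+t\sigma_0^2+t^2E_0\{(\tau_0-\theta_0)\nu_0\mid V\}.
\]
For $\theta\in\Theta_n$, put $u=\theta-\theta_0$. For large $n$, solving this quadratic pointwise gives a measurable $t=u/\sigma_0^2+O(u^2)$ for which the CATE equals $\theta$. Call the resulting law $P_\theta$. Its $\gamma$ and $\sigma^2$ differ from those of $P_0$ by $O(r_\theta)=o(r_\gamma)$, so $P_\theta\in\cP_n^\circ$.

Take $h\asymp n^{-1/(2s)}/\log n$. Then $h^s=o(n^{-1/2})$. Since $s>d$, we also have $m/N\to0$ and $mr_\theta^2\log^2n\to0$. On $\cC_j$, let $u^\circ=\psi_j^T\vartheta_j$ be the Taylor polynomial of $u$ at $v_j$ of degree $\lceil s\rceil-1$. Then $\|u-u^\circ\|_\infty\le Ch^s$, and hence $|\vartheta_j|\le Cr_\theta$. With $\chi=\{\xi_0-\theta_0(V)\}/\sigma_0^2(V)$, define
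\[
dP'=(1+u^\circ\chi)\,dP_0,\qquad dP''\propto\exp(u^\circ\chi)\,dP_0 .
\]
The densities of $P_\theta$, $P'$ and $P''$ differ uniformly by $O(r_\theta^2+h^s)=o(n^{-1/2})$. By \eqref{eq:hell}, their $n$-fold products are within $o(1)$ in total variation. This bound and those below are uniform over $\Theta_n$.

\emph{Step 2: a nearly Gaussian statistic.} Let
\[
T_j=N^{-1/2}\sum_{i:\,V_i\in\cC_j}\psi_j(V_i)\chi_i,\qquad T^*=T+\rho\zeta,
\]
where $\zeta$ is an independent standard normal vector. Under $P'$, the variable $\chi$ is bounded, with conditional mean $u^\circ/\sigma_0^2$ and conditional variance $\sigma_0^{-2}+O(r_\theta)$ given $V$. Given $V_1,\dots,V_n$, the $T_j$ are independent. The conditional mean of $T_j$ has expectation $\sqrt NJ_j\vartheta_j$ and variance $O(r_\theta^2)$. Its conditional covariance has expectation $J_j+O(r_\theta)$ and variance $O(1/N)$. As in the proof of Theorem \ref{thm:tv}, Lemma \ref{lem:llt} and \eqref{eq:hell} give
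\[
\TV\Big\{\cL_{P'}(T^*),\bigotimes_j\cN(\sqrt NJ_j\vartheta_j,J_j)\Big\}\le C(mr_\theta^2+m/N)^{1/2}\to0 .
\]

\emph{Step 3: recovering the data.} Put $y=\sqrt N\vartheta$. Changing the law of $\zeta$ to $\cN(\rho y,I)$ costs at most $\rho|y|\le C\sqrt m\,r_\theta\log N\to0$ in total variation. After this change, with the data drawn from $P''$, the joint density of the data and $\zeta$ with respect to $P_0^n\otimes\cN(0,I)$ is proportional to $\exp(y^TT^*)$. The conditional law of the data given $T^*$ then does not depend on $y$.

Let $\Lambda_n$ subtract the drift $\theta_0$ from $\mathbb Y$, compute $\Xi$, and draw data from this conditional law at $T^*=\Xi$. Since $\sqrt n\,\|u-u^\circ\|_2\to0$, the preceding steps show that the laws of $\Xi$ and $T^*$ are within $o(1)$. The law of the output is therefore within $o(1)$ of $(P'')^n$, and hence of $P_\theta^n$.
\end{proof}

\begin{proof}[Proof of part (b)]
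Suppose that \eqref{eq:wn} holds. Choose $h$ such that $hn^{1/(2s)}\to0$ slowly enough for \eqref{eq:radii} to hold and for $nh^{2d}\to\infty$. Apply Theorem \ref{thm:tv} with the fit $(\gamma_0,\alpha_0)$, the uniform kernel and $\omega=\sigma_0^{-2}$. For these choices, $\Sigma_j(P_0)=J_j^{-1}$. For $P\in\cP_n^\circ$, Cauchy--Schwarz in each cube gives
\[
\sum_j|\Sigma_j(P)-J_j^{-1}|^2\le Ch^{-d}(r_\gamma+r_\alpha)^2\to0 .
\]
Thus the law of $(\sqrt NJ_j\hat\beta_j^*)_j$ is within $o(1)$ of the law of $\Xi$ under the drift $\theta^\circ=\sum_j1_{\cC_j}\psi_j^T\beta_j$. Draw a path from the parameter-free conditional law of $\mathbb Y$ given this value of $\Xi$. Its law is within $o(1)$ of $W_{\theta^\circ}$. By \eqref{eq:approx}, $\TV(W_{\theta^\circ},W_{\theta_P})\le C\sqrt n\,h^s\to0$.

Conversely, suppose that \eqref{eq:wn} fails, and take $h\asymp n^{-1/(2s)}$. Case 2 of Appendix C then holds along a subsequence. The laws $P_z$ with $z\in\mathcal Z$ and the laws $P_\lambda$ constructed there have $f=f_0$ and CATE $\theta_0+u_z$, where $\|u_z\|_\infty\le C\epsilon n^{-1/2}\le r_\theta$. By Lemma \ref{lem:hide}(ii), as in \eqref{eq:member}, they satisfy
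\[
\|\sigma^2-\sigma_0^2\|_2\le C(\epsilon r_\alpha+x_0r_\gamma/\epsilon+n^{-1/2})\le r_\gamma+r_\alpha
\]
for small $\epsilon$ and $x_0$ and large $n$. They therefore belong to $\cP_n^\circ$.

For a path-valued statistic $T_n$, let $B_j$ be the sign of $\int_{\cC_j}(dT_n-\theta_0\,dv)$. Under $W_{\theta_0+u_z}$, these integrals are independent normal variables, and the ratio of mean to standard deviation is $z_j$ times a factor in $[c,C]$. Hence \eqref{eq:ideal} holds. Steps 2--4 of Case 2 use no other property of the target law, so they give the same contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:eff}]
Composing a procedure for the cohort data with $\Lambda_n$ gives a white noise procedure whose risk at $\theta$ is within $o(1)$ of the original risk at $P_\theta$. This proves the inequality. Under the additional conditions, applying a white noise procedure to the statistic of part (b) proves the reverse inequality.
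\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Brown, L.~D., Carter, A.~V., Low, M.~G., and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Annals of Statistics}, 32:2074--2097.
\item Brown, L.~D. and Low, M.~G. (1996). Asymptotic equivalence of nonparametric regression and white noise. \emph{Annals of Statistics}, 24:2384--2398.
\item Carter, A.~V. (2007). Asymptotic approximation of nonparametric regression experiments with unknown variances. \emph{Annals of Statistics}, 35:1644--1673.
\item Chernozhukov, V., Newey, W.~K., and Syrgkanis, V. (2024). Conditional influence functions. arXiv:2412.18080.
\item Dahabreh, I.~J., Robertson, S.~E., Tchetgen, E.~J., Stuart, E.~A., and Hern\'an, M.~A. (2019). Generalizing causal inferences from individuals in randomized trials to all trial-eligible individuals. \emph{Biometrics}, 75:685--694.
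\item Fan, Q., Hsu, Y.-C., Lieli, R.~P., and Zhang, Y. (2022). Estimation of conditional average treatment effects with high-dimensional data. \emph{Journal of Business \& Economic Statistics}, 40:313--327.
\item Grama, I. and Nussbaum, M. (1998). Asymptotic equivalence for nonparametric generalized linear models. \emph{Probability Theory and Related Fields}, 111:167--214.
\item Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item Jirak, M., Meister, A., and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.
\item Kennedy, E.~H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electronic Journal of Statistics}, 17:3008--3049.
\item Luedtke, A.~R. and van der Laan, M.~J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics}, 44:713--742.
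\item Petrov, V.~V. (1975). \emph{Sums of Independent Random Variables}. Springer.
\item Rei\ss, M. (2008). Asymptotic equivalence for nonparametric regression with multivariate and random design. \emph{Annals of Statistics}, 36:1957--1982.
\item Robertson, S.~E., Steingrimsson, J.~A., and Dahabreh, I.~J. (2023). Regression-based estimation of heterogeneous treatment effects when extending inferences from a randomized trial to a target population. \emph{European Journal of Epidemiology}, 38:123--133.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.
\item Rodriguez, V., Lehmann, B., and Diaz-Ordaz, K. (2026). DR-Learners for generalizing CATEs from a randomized controlled trial. arXiv:2610.25405.
\item Semenova, V. and Chernozhukov, V. (2021). Debiased machine learning of conditional average treatment effects and other causal functions. \emph{Econometrics Journal}, 24:264--289.
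\item Wen, L., Dahabreh, I.~J., and Chiu, Y.-H. (2026). Generalizing conditional average treatment effects from nested randomized trials to all trial-eligible individuals. arXiv:2605.14952.
\item Wichura, M.~J. (1969). Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. \emph{Annals of Mathematical Statistics}, 40:681--687.
\end{list}

\end{document}
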